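# A sharp bound on relaxation for a sum of two free random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=A+B$, where $A$ and $B$ are independent, unitarily invariant random matrices with arbitrary bounded spectra, in the limit of infinite dimension. We ask how slowly the non-conserved part of $A$ can be made to relax. We prove that the exponentially regularized time integral of its infinite-temperature autocorrelator never exceeds $W/16$, where $W$ is the bandwidth of $H$. Only two balanced two-level matrices of equal amplitude reach this value. Every polynomial observable obeys a bound of the same form, with a non-optimal constant. Resolved in energy, the bound becomes an exact sum rule when $A$ and $B$ have the same spectrum and the density of states of $H$ is positive across its band. For identical spectra the autocorrelator relaxes at least as fast as $1/t$, and no faster rate holds for all of them.

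## I. Introduction

Take a closed quantum system with Hamiltonian

$$H=A+B, \tag{1}$$

where $A$ and $B$ are large matrices whose eigenbases are related by a Haar unitary. Bellitti, Morampudi and Laumann [1] computed $\langle A(t)A(0)\rangle$ in this model and isolated its late-time value $A_\infty^2$. The remainder describes energy passing back and forth between the two terms. If we are free to design both spectra, how long can this exchange be made to last?

A natural measure is the Green–Kubo integral

$$D(\epsilon)=\int_0^\infty e^{-\epsilon t}c(t)\,dt,\qquad c(t)=\langle A(t)A(0)\rangle-A_\infty^2 . \tag{2}$$

As $\epsilon\to0$ it weights each mode by its lifetime, and it sets the friction felt when the strength of $A$ is slowly varied. One might expect that it can be made infinite, since weak coupling, narrow resonant bands and fractal spectra all produce arbitrarily long time scales.

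Our main result is that this never happens. Let $[E_-,E_+]$ be the smallest interval containing the spectrum of $H$, and let $W=E_+-E_-$. For all bounded spectra and all $\epsilon>0$,

$$\boxed{\,D(\epsilon)\le\frac{\sqrt{W^2+\epsilon^2}-\epsilon}{16}\,}\qquad\text{and so}\qquad D:=\limsup_{\epsilon\to0}D(\epsilon)\le\frac W{16}. \tag{3}$$

Equality in either statement holds exactly when, up to additive constants, $A$ and $B$ both have the two eigenvalues $\pm W/4$ with equal weights. Slow modes can exist, but they must carry little weight.

Behind Eq. (3) is a local inequality that contains no energy scale. If $\delta A$ is the non-conserved part of $A$, then for every non-real $z$

$$\Big\langle \frac1{z-H}\,\delta A\,\frac1{\bar z-H}\,\delta A\Big\rangle<\frac14 . \tag{4}$$

Equation (3) does not follow from a universal tail. Reference [1] gives the asymptotic form $c(t)\propto|\langle e^{iHt}\rangle|^2$ for a class of densities of states with power-law singularities. We show that at a cusp $c(t)$ can decay as $t^{-2}$, where that form gives $t^{-8/3}$. For identical spectra we determine the worst-case decay, which is $1/t$.

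The closest rigorous work on Eq. (4) concerns Wigner matrices [2,3]. When one summand is a Wigner matrix, Ref. [4] shows that two-resolvent averages of suitably centered observables are of order one in the bulk, with constants that depend on the local density. Anomalous eigenvector fluctuations at singularities of the density were found in Ref. [5], and weak-coupling relaxation is treated in Ref. [6]. Those works control finite matrices, which we do not. Here neither summand is Wigner, no regularity is assumed, and the constants in Eqs. (3) and (4) are optimal. General bounds on equilibration times [7,8] take as input that the spectral function is not too concentrated. For this model we prove that input, Eq. (16).

We take $N\to\infty$ first. Then $A$ and $B$ become bounded, freely independent Hermitian operators, and $\langle\cdot\rangle$ is the normalized trace [9]. We assume that neither is a scalar, shift them so that $\langle A\rangle=\langle B\rangle=0$, and write $\sigma_A^2,\sigma_B^2$ for their variances. The inner product is $(Y,Y')=\langle Y^\dagger Y'\rangle$, with norm $\|\cdot\|_2$. "Identical spectra" means equal spectral distributions.

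Section II proves Eqs. (3) and (4), with the case of equality completed in the Appendix. Section III treats late times, Sec. IV the sum rule and finite temperature, and Sec. V polynomial observables. Section VI compares the bound with solvable ensembles.

## II. Exact Analysis

### A. Frequency space representation

For a Hermitian observable $O$, let $\bar O$ be its orthogonal projection onto the functions of $H$. Put $\delta O=O-\bar O$ and $R_z=(z-H)^{-1}$, and define

$$c_O(t)=\langle\delta O(t)\,\delta O\rangle,\qquad g_O(z,w)=\langle R_z\,\delta O\,R_w\,\delta O\rangle .$$

We drop the subscript when $O=A$. Section III A shows that $c(t)\to0$, so this agrees with Eq. (2), with $A_\infty^2=\langle\bar A^2\rangle$.

The function $c_O$ is real and even. Writing each resolvent as a Laplace transform and using Parseval's identity gives

$$\int_0^\infty e^{(i\Omega-2\eta)t}c_O(t)\,dt=\int\frac{dE}{2\pi}\,g_O(E+\Omega+i\eta,\,E-i\eta). \tag{5}$$

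### B. Resummation in alternating words

Let $f(z)=\langle R_z\rangle$ and $F=1/f$, and define $F_A,F_B$ in the same way from $A$ and $B$. We use two standard facts.

The first is subordination [10]. There are analytic maps $\omega_A,\omega_B$ of the upper half plane, with $\operatorname{Im}\omega\ge\operatorname{Im}z$ and $\omega/z\to1$ at infinity, such that

$$F(z)=F_A(\omega_A)=F_B(\omega_B)=\omega_A+\omega_B-z. \tag{6}$$

We extend them to the lower half plane by reflection.

The second is the Nevanlinna representation [11],

$$F_A(\omega)=\omega-\int\frac{d\nu_A(x)}{\omega-x}, \tag{7}$$

where $\nu_A$ is a positive, compactly supported measure of mass $\sigma_A^2$. Every such measure comes from some bounded centered $A$. The self-energies of Ref. [1] are $\Sigma_A=\omega_A-F$ and $\Sigma_B=\omega_B-F$, so that $\omega_A=z-\Sigma_B$.

Define the traceless operators

$$a_z=\frac{F}{\omega_A-A}-1,\qquad b_z=\frac{F}{\omega_B-B}-1 .$$

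With $\Delta$ denoting the value at $z$ minus the value at $w$, partial fractions give

$$p(z,w):=\langle a_za_w\rangle=\frac{\Delta F}{\Delta\omega_A}-1=\int\frac{d\nu_A(x)}{(\omega_A(z)-x)(\omega_A(w)-x)} . \tag{8}$$

Define $q=\langle b_zb_w\rangle$ likewise, and put $r=pq$. At $w=\bar z$, with $\eta=\operatorname{Im}z>0$,

$$p=\frac{\operatorname{Im}\omega_B-\eta}{\operatorname{Im}\omega_A}>0,\qquad q=\frac{\operatorname{Im}\omega_A-\eta}{\operatorname{Im}\omega_B}>0 .$$

Hence $r(z,\bar z)<1$, and by Cauchy–Schwarz $|r(z,w)|<1$ for all non-real $z,w$.

Equation (6) is equivalent to $z-H=F(1+a)^{-1}(1-ab)(1+b)^{-1}$. Inverting gives an expansion familiar from the work of Haagerup and Lehner [12]:

$$R_z=f\sum_{m\ge0}e_m,\qquad e_m=(1+b)(ab)^m(1+a). \tag{9}$$

Thus $R_z/f$ is the sum of all alternating words in $a$ and $b$. By freeness, distinct words are orthogonal and their norms factorize over the letters. Since $r(z,\bar z)<1$, the series converges in $\|\cdot\|_2$, locally uniformly in $z$. The identity holds at large $|\operatorname{Im}z|$, where $a$ and $b$ are small, and so by analyticity at every non-real $z$.

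### C. Two-point function

Because $f(1+a)(A-\Sigma_A)=a$, the operator $u_A=R_z(A-\Sigma_A)$ is the sum of the words that end in $a$. In the same way $u_B=R_z(B-\Sigma_B)$ is the sum of those that end in $b$. With $p,q$ evaluated at $(z,\bar z)$,

$$(u_A,u_B)=0,\qquad\|u_A\|_2^2=\frac{p(1+q)}{1-pq},\qquad\|u_B\|_2^2=\frac{q(1+p)}{1-pq}. \tag{10}$$

The operator $(A-\Sigma_A)R_z$ is the sum of the words that begin with $a$. Subtracting it from $u_A$,

$$[R_z,A]=\sum_{m\ge1}\big[(ba)^m-(ab)^m\big],\qquad-\tfrac12\big\langle[R_z,A][R_w,A]\big\rangle=\frac r{1-r}.$$

We may replace $A$ by $\delta A$ in the commutators. Expanding them gives

$$g(z,w)=\langle R_zR_w\,\delta A^2\rangle-\frac{r(z,w)}{1-r(z,w)} . \tag{11}$$

This is the two-point function of Ref. [1] with its conserved part removed.

To bring in the bandwidth, map the complement of the band to the unit disc by

$$z=E_0+\tfrac W4(\zeta+1/\zeta),\qquad E_0=\tfrac12(E_++E_-).$$

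The function $1/(1-r)=1-\frac12\langle[R_z,A][R_w,A]\rangle$ is analytic for $z,w$ off the band. Its real part is at least $1/2$, because $|r|<1$ at non-real arguments. So $r$ extends analytically to the bidisc, with $|r|\le1$.

Since $[R_z,A]=[B,A]/z^2+O(z^{-3})$, the function $r$ has a double zero at the origin in each variable. The Schwarz lemma, applied to one variable at a time, gives

$$|r(z,w)|\le|\zeta(z)|^2\,|\zeta(w)|^2 . \tag{12}$$

### D. The bound

Both terms of Eq. (11) can diverge as $w=\bar z$ approaches the band. We control their difference with a local version of Mazur's projection bound [13].

Since $\delta B=-\delta A$, the operators $u_A$ and $-u_B$ have the same component orthogonal to the functions of $H$, namely $R_z\delta A$. So does $(1-\theta)u_A-\theta u_B$ for every $\theta$. Minimizing its norm with Eq. (10),

$$\|R_z\delta A\|_2^2\le\frac1{\|u_A\|_2^{-2}+\|u_B\|_2^{-2}}=\frac{pq\,(1+p)(1+q)}{(1-pq)(p+q+2pq)} .$$

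When this is inserted in Eq. (11), the singular factor $1-pq$ cancels. Using $p+q\ge2\sqrt r$ and then Eq. (12),

$$\boxed{\,g(z,\bar z)\le\frac{pq}{p+q+2pq}\le\frac{\sqrt r}{2(1+\sqrt r)}\le\frac{|\zeta|^2}{2(1+|\zeta|^2)}\,} \tag{13}$$

This proves Eq. (4). By Eq. (5), it also bounds $D(\epsilon)$ by an integral that depends only on $W$ and $\epsilon$. We evaluate that integral on an example for which Eq. (13) is an equality.

### E. Example: identical spectra and binary matrices

If the spectra are identical, exchange symmetry gives $\bar A=H/2$, $\Sigma_A=\Sigma_B$ and $p=q$. Then $R_z\delta A=(u_A-u_B)/2$, and summing over words gives $\langle R_zR_w\delta A^2\rangle=p/[2(1-p)]$. Equation (11) becomes

$$g(z,w)=\frac{p}{2(1+p)},\qquad g(z,\bar z)=\frac14\Big(1-\frac{\eta}{\operatorname{Im}F}\Big). \tag{14}$$

Now let $A^2=B^2=1$, so that $\nu_A=\nu_B=\delta_0$. Then $z=\omega+1/\omega$, the Hamiltonian has the arcsine law on $[-2,2]$, and $p=\zeta(z)\zeta(w)$. Every step of Eq. (13) is therefore an equality.

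The operator $\delta A=(A-B)/2$ anticommutes with $H$ and squares to $1-H^2/4$. Hence

$$c(t)=\big\langle e^{2iHt}(1-H^2/4)\big\rangle=\frac{J_1(4t)}{4t},\qquad D(\epsilon)=\frac{\sqrt{16+\epsilon^2}-\epsilon}{16}. \tag{15}$$

Rescaling from $W=4$ proves Eq. (3).

## III. Late Time Asymptotics

### A. General case

For arbitrary spectra, $c(t)$ has a bounded spectral function:

$$c(t)=\int\frac{d\Omega}{2\pi}\,e^{-i\Omega t}S(\Omega),\qquad0\le S(\Omega)\le\frac{\sqrt2\,W}8 . \tag{16}$$

To prove this, set $W=4$. A priori $S$ is a positive measure, and the real part of Eq. (5) is half of its Poisson integral at height $\epsilon=2\eta$.

The first term of Eq. (11) contributes $\epsilon c(0)/(\epsilon^2+\Omega^2)$ to that real part. For the second term, Eq. (12) and the convexity of $e^s/(1+e^s)$ on $s\le0$ give

$$-\operatorname{Re}\frac r{1-r}\le\frac{|r|}{1+|r|}\le\frac12\left[\frac{|\zeta(z)|^4}{1+|\zeta(z)|^4}+\frac{|\zeta(w)|^4}{1+|\zeta(w)|^4}\right].$$

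The level curves of $|\zeta|$ are confocal ellipses, so $|\zeta(E\pm i\eta)|\le|\zeta(E)|$. On the real axis,

$$\int\frac{|\zeta|^4\,dE}{1+|\zeta|^4}=2+2\int_0^1\frac{\zeta^2-\zeta^4}{1+\zeta^4}\,d\zeta=\frac\pi{\sqrt2}.$$

Letting $\eta\to0$ gives $S\le1/\sqrt2$ away from $\Omega=0$, and Eq. (3) excludes an atom at $\Omega=0$. This is Eq. (16).

The Riemann–Lebesgue lemma now gives $c(t)\to0$. Parseval's identity gives, for all $T>0$,

$$\int_{-\infty}^\infty c(t)^2dt\le\frac{\sqrt2\,W}8\,c(0),\qquad\Big\|\frac1T\int_0^TA(t)\,dt-\bar A\Big\|_2^2\le\frac{\sqrt2\,W}{8T}.$$

### B. Identical spectra

If the two spectra are identical, then

$$|c(t)|\le C/t\qquad(t>0). \tag{17}$$

Here and below $C$ may depend on the spectrum, but not on $t$ or $\eta$.

Write $\nu=\nu_A$ and $\omega=\omega_A=u+iv$, and set

$$\Sigma(\omega)=\int\frac{d\nu(x)}{\omega-x},\qquad I(\omega)=\int\frac{d\nu(x)}{|\omega-x|^2}.$$

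Then $z=\omega+\Sigma(\omega)$ and $p(z,\bar z)=I<1$. Translating $\nu$ translates $z$ and $\omega$, so by Eqs. (5) and (14) it leaves $c$ unchanged. If $\nu$ is a point mass, Eq. (17) therefore follows from Eq. (15). Assume that it is not.

**The contour.** The map $\omega\mapsto z$ is injective on $\{I<1\}$, because $\Delta z=(1-p)\Delta\omega$. The line $\operatorname{Im}z=\eta$ thus corresponds exactly to the curve $\mathcal C=\{I+\eta/v=1,\ v>0\}$. Since $I+\eta/v$ has negative $v$-derivative, $\mathcal C$ is a smooth graph $v(u)>\eta$, as in Ref. [14].

In the coordinates $u$ and $\varrho=u^2+v^2$, the function

$$I+\frac\eta v=\int\frac{d\nu(x)}{\varrho-2ux+x^2}+\frac\eta{\sqrt{\varrho-u^2}}$$

is convex. Hence $u^2+v(u)^2$ is a convex function of $u$. With $v'=\tan\phi$, this says $1+v\phi'\ge0$, and so

$$(v\phi)'\ge\phi\tan\phi-1\ge\sec\phi-2 .$$

Take a disc of radius $s$ centered on the real axis, and integrate between the first and last points of $\mathcal C$ in it. We obtain

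$$\operatorname{length}(\mathcal C\cap\text{disc})\le(4+\pi)s . \tag{18}$$

Length bounds of this kind are classical for hyperbolically convex sets [15].

**The denominator.** Let $\omega,\omega'\in\mathcal C$, and evaluate $p$ at $(\omega,\bar\omega')$. Then

$$2\operatorname{Re}(1+p)\ge I(\omega)+I(\omega')+2\operatorname{Re}p=\int\frac{|\omega+\omega'-2x|^2}{|\omega-x|^2|\omega'-x|^2}\,d\nu(x).$$

Because $\nu$ is not a point mass, the right side has a positive lower bound when $\omega,\omega'$ stay bounded. If either is large, then $|p|^2\le I(\omega)I(\omega')\le1/4$. So $|1+p|\ge1/C$ in all cases.

Now $p$ is the divided difference of $-\Sigma$, and $|\Sigma'|\le I\le1$. Differentiating Eq. (14) gives

$$|\partial_\omega\partial_{\bar\omega'}g|\le C\,\frac{I(\omega)+I(\omega')}{|\omega-\bar\omega'|^2}.$$

**The estimate.** Take $\eta=1/t$, and represent both evolution operators in $c(t)$ by

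$$te^{-iHt}=\frac1{2\pi}\int_{\mathbb R+i\eta}e^{-izt}\,\partial_zR_z\,dz$$

and its adjoint. After changing variables to $\omega$ and $\omega'$,

$$t^2|c(t)|\le C\int_{\mathcal C}I(\omega)\,|d\omega|\int_{\mathcal C}\frac{|d\omega'|}{|\omega-\bar\omega'|^2}.$$

Since $|\omega-\bar\omega'|\ge|\omega'-\operatorname{Re}\omega|\ge\eta$, Eq. (18) bounds the inner integral by $C/\eta$. It also bounds the outer integral by $C$, because $I\le\min(1,C/|\omega|^2)$. This proves Eq. (17).

### C. Example: sparse outliers

Equation (17) is optimal. For every bounded, positive function $h(t)$ that decreases to zero, there is a common spectrum for which

$$c(t)\ne O\big(h(t)/t\big),\qquad\text{although}\qquad|\langle e^{iHt}\rangle|^2=O(t^{-2}). \tag{19}$$

If $c=O(h/t)$, then $D(2s)-D(8s)=O(\tilde h(s))$, where

$$\tilde h(s)=\int_0^\infty(e^{-2y}-e^{-8y})\,h(y/s)\,\frac{dy}y\longrightarrow0\qquad(s\to0).$$

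For each $j\ge1$, choose an integer $n_j\ge2^j$ so large that $s_j=2^{-j}/(200n_j)$ satisfies $\tilde h(s_j)\le4^{-j}$. Let $\nu$ be the semicircle law on $[-2,2]$ plus, for each $j$, atoms of mass $s_j^2$ at the points

$$10+2^{-j}+100\,s_j\,l,\qquad0\le l<n_j .$$

Fix an atom $x$ of group $j$, and write $s=s_j$. If $|\operatorname{Re}\omega-x|\le7s$, the rest of $\nu$ contributes less than $1/16$ to $I(\omega)$. Indeed, the semicircle gives at most $1/64$, and the other atoms of group $j$ give at most $2\sum_{l\ge1}(100l-7)^{-2}<10^{-3}$. Each group $i\ne j$ lies at distance at least $2^{-i}/5$ and gives less than $10^{-3}/n_i$.

Take $\eta=s$ and $|u-x|\le s$. At $v=2s$ we have $I+\eta/v<1$, so $v(u)<2s$. On this piece of $\mathcal C$ it follows that $1/5\le I\le1/2$. There $|dz/d\omega|\ge1-I\ge1/2$, so the piece covers an energy interval of length at least $s$. Different atoms give disjoint intervals.

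At every fixed $E$, the quantity $I$ is nonincreasing in $\eta$. The reason is that $I/(1-I)=(\operatorname{Im}\omega-\eta)/\eta$ is a positive harmonic function divided by $\eta$. On the intervals just found, $|d\omega/dz|\le2$ therefore holds as $\eta$ rises from $s$ to $4s$. So $\omega$ moves by at most $6s$, and it ends with $I\le\frac1{16}+\frac1{16}$.

Thus $g(z,\bar z)=I/[2(1+I)]$ drops from at least $1/12$ to at most $1/18$ on these intervals, and it increases nowhere. By Eq. (5),

$$D(2s_j)-D(8s_j)\ge\frac{n_js_j}{72\pi}=\frac{2^{-j}}{14400\,\pi}.$$

This is not $O(4^{-j})$, which proves the first half of Eq. (19).

For the second half, note that $F=\omega-\Sigma$ obeys $|F|\ge(1+|\omega|)/C$ on $\mathcal C$. For $|\omega|\ge2$ this follows from $|\Sigma|^2\le\nu(\mathbb R)I<1.01$. For $|\omega|\le2$ the semicircle alone gives $|F|\ge1$, and the atoms change $F$ by less than $10^{-4}$. Since $|dF/d\omega|\le2$, Eq. (18) gives

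$$t\,|\langle e^{iHt}\rangle|\le C\int_{\mathcal C}|F|^{-2}\,|d\omega|\le C.$$

### D. Example: a cusp

Let $A^2=1$, and let $B$ be GUE with unit variance. Then $\Sigma_B=f$ and $z=\omega_A^3/(\omega_A^2-1)$. The density of states has square-root edges at $E_\pm=\pm3\sqrt3/2$ and a cube-root cusp at zero. Equations (6) and (8) give

$$\frac1{1-r}=\frac{\Delta\omega_A\,\Delta\omega_B}{\Delta z\,\Delta F}=\Big(1-\frac{\Delta f}{\Delta z}\Big)\big(1-f(z)f(w)\big).$$

Insert this and Eq. (11) in $c(t)=\oint\!\oint e^{i(z-w)t}g\,dz\,dw/(2\pi i)^2$. Divided differences of functions of one variable contribute only constants. Hence

$$\frac d{dt}\big(c-\chi^2\big)=2\chi\psi,\qquad\chi(t)=\langle e^{iHt}\rangle,\qquad\psi(t)=\int_0^t\chi(t')\chi(t-t')\,dt' .$$

The Laplace transform of $\chi$ is $\tilde\chi(s)=v/(1+v^2)$, where $s=v^3/(1+v^2)$. So $\tilde\chi=s^{1/3}-\frac23s+O(s^{5/3})$, and the transform of $\psi$ is $\tilde\chi^2$. Both are algebraic, and the standard expansion at their branch points [16] gives

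$$\chi=\frac{t^{-4/3}}{\Gamma(-1/3)}+\kappa\,\frac{\cos(E_+t+\vartheta)}{t^{3/2}}+O(t^{-5/2}),$$

$$\psi=\frac{t^{-5/3}}{\Gamma(-2/3)}+\kappa'\,\frac{\sin(E_+t+\vartheta)}{t^{3/2}}+O(t^{-7/3}),$$

with real constants $\kappa,\kappa',\vartheta$. The two edge terms are in quadrature because $\tilde\chi(\pm iE_+)$ is imaginary.

Every product that involves an edge term therefore oscillates, and integrates to $O(t^{-17/6})$. Integrating from $t$ to infinity and using $\Gamma(-1/3)\Gamma(-2/3)=3\sqrt3\,\pi$,

$$c(t)=-\frac1{3\sqrt3\,\pi\,t^2}+O(t^{-8/3}). \tag{20}$$

The correlator approaches its limit from below, and more slowly than $\chi^2\propto t^{-8/3}$. The asymptotic form of Ref. [1] thus fails at this cusp.

## IV. Sum rule and finite temperature

Define a positive measure $m$ by $\iint\varphi_1(x)\varphi_2(y)\,dm=\langle\varphi_1(H)\,\delta A\,\varphi_2(H)\,\delta A\rangle$. With $P_\eta$ the Poisson kernel and $z=E+i\eta$, set

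$$\gamma_\eta(E)=\pi\iint P_\eta(E-x)P_\eta(E-y)\,dm=\frac{g(z,\bar z)-\operatorname{Re}g(z,z)}{2\pi}.$$

This function is nonnegative, has integral $D(2\eta)$, and concentrates on the band as $\eta\to0$. Let $\gamma$ be any weak limit point of $\gamma_\eta\,dE$. When $m$ has a continuous density, $\gamma=\pi m(E,E)\,dE$ is the zero-frequency spectral function at energy $E$. For all spectra,

$$\int\frac{\gamma(dE)}{\sqrt{(E_+-E)(E-E_-)}}\le\frac18 . \tag{21}$$

Equality holds whenever the two spectra are identical and the density of states of $H$ is positive almost everywhere on the band.

To prove this, shift and rescale the band to $[-2,2]$. By Eq. (4), the analytic function $\Phi(z)=\frac14-g(z,z)$ satisfies $\operatorname{Re}\Phi\ge2\pi\gamma_\eta\ge0$, and $\Phi(\infty)=\frac14$. It is real on the real axis outside the band, so its Herglotz representation in the variable $\zeta$ reads

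$$\Phi(z)=\sqrt{z^2-4}\int_{[-2,2]}\frac{\Lambda(dx)}{z-x},\qquad\Lambda\ge0,\qquad\Lambda([-2,2])=\tfrac14 .$$

The measure $\Lambda$ has no atoms at $\pm2$, because $\Phi\le\frac14$ on the real axis outside the band. By Stieltjes inversion, the limit of $\operatorname{Re}\Phi(E+i\eta)\,dE$, restricted to the band, is $\pi\sqrt{4-E^2}\,\Lambda$. So $\gamma\le\frac12\sqrt{4-E^2}\,\Lambda$, which gives Eq. (21).

For identical spectra, Eq. (14) gives $\operatorname{Re}\Phi-2\pi\gamma_\eta=\eta/(4\operatorname{Im}F)$. This is bounded, and it tends to zero at almost every energy where the density is positive. That proves the sum rule.

At inverse temperature $\beta$, let $Z=\langle e^{-\beta H}\rangle$ and $c_\beta(t)=Z^{-1}\langle e^{-\beta H}\delta A(t)\,\delta A\rangle$. Then

$$\limsup_{\epsilon\to0}\ \operatorname{Re}\int_0^\infty e^{-\epsilon t}c_\beta(t)\,dt\le\frac1{8Z}\max_{E_-\le E\le E_+}e^{-\beta E}\sqrt{(E_+-E)(E-E_-)} . \tag{22}$$

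Indeed, let $\varphi$ be bounded, uniformly continuous, and equal to $e^{-\beta x}/Z$ on the band. At $\epsilon=2\eta$, the real part on the left equals $\pi\iiint\varphi(x)P_\eta(E-x)P_\eta(E-y)\,dm\,dE$.

Replace $\varphi(x)$ by $\varphi(E)$. The region $|E-x|>d$ contributes an error $O(\eta/d^2)$. The rest contributes at most $W/16$ times the modulus of continuity of $\varphi$ at $d$. Every limit point is therefore of the form $\int\varphi\,d\gamma$, and Eq. (21) applies.

## V. Polynomial observables

Let $O=\sum_wo_w\,w$ be a Hermitian polynomial of degree $n\ge1$, where $w$ runs over monomials in $A$ and $B$ and $|w|$ is the degree. Put $M=\max(\|A\|,\|B\|)$ and $L=\sum_w|o_w|\,|w|\,M^{|w|-1}$. For all spectra, all non-real $z$ and all $\epsilon>0$,

$$g_O(z,\bar z)\le90\,n^2L^2,\qquad\int_0^\infty e^{-\epsilon t}c_O(t)\,dt\le30\,n^2L^2\,W . \tag{23}$$

In the proof $p,q,r$ are evaluated at $(z,\bar z)$. For $\alpha\in\mathbb C$, put $Y=R_z(O-\alpha)$ and $Y'=(O-\alpha)R_z$. The projection argument of Sec. II D gives

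$$g_O(z,\bar z)=\tfrac12\big(\|R_z\delta O\|_2^2+\|\delta OR_z\|_2^2-\|Y-Y'\|_2^2\big)\le\operatorname{Re}(Y,Y').$$

We choose $\alpha$ in two steps. An energy-dependent centering of this kind is also used in Ref. [4].

**Short words.** Let $\alpha_A=\langle|1+a|^2A\rangle/(1+p)$, so that $|\alpha_A|\le M$. The operator $\tilde a=f(1+a)(A-\alpha_A)$ is orthogonal to $1+a$ and differs from $-1$ by a multiple of $1+a$. Hence $\|\tilde a\|_2^2=p/(1+p)$. In the orthogonal series

$$R_z(A-\alpha_A)=\sum_m(1+b)(ab)^m\tilde a,$$

term $m$ has squared norm at most $r^m$ and consists of words of length at least $2m$. The same holds for $B$, and for the products in reversed order.

Start with $\alpha=O(\alpha_A,\alpha_B)$, and telescope each monomial:

$$Z_1\cdots Z_k-\alpha_{Z_1}\cdots\alpha_{Z_k}=\sum_j\alpha_{Z_1}\cdots\alpha_{Z_{j-1}}(Z_j-\alpha_{Z_j})Z_{j+1}\cdots Z_k .$$

Let $\Pi$ project onto alternating words of traceless letters that have length at most $8n$. Multiplication by $A$ or $B$ changes length by at most one, so only terms with $2m\le9n$ contribute to $\Pi Y$. Therefore

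$$\|Y\|_2^2\le\frac{L^2}{1-r},\qquad\|\Pi Y\|_2^2\le6nL^2,$$

and likewise for $Y'$. If $r\le1-1/(4n)$, we already have $g_O\le4nL^2$. Otherwise $r^{2n}\ge1/2$, which we now assume.

**Long words.** Let $\mathcal V=L_0^2(A)\otimes L_0^2(B)$, where the subscript means traceless. By freeness, the space of operators is the orthogonal sum of the spaces $\mathcal H_m=L^2(B)\otimes\mathcal V^{\otimes m}\otimes L^2(A)$, and $e_m\in\mathcal H_m$.

Right multiplication by $O$ alters only the last $n$ letters of a word and adds at most $n$ more. So

$$f(ab)^n(1+a)(O-\alpha)=\sum_{j=0}^{2n}U_j,\qquad U_j\in\mathcal V^{\otimes j}\otimes L^2(A).$$

The terms $e_k$ with $k<n$ cannot reach $\mathcal H_m$ for $m\ge2n$. For such $m$, the components of $Y$ and, by the mirror argument, of $Y'$ are

$$Y_m=(1+b)(ab)^{m-2n}\,T,\qquad Y'_m=T'\,(ab)^{m-2n}(1+a).$$

Here $T=\sum_j(ab)^{2n-j}U_j$ and $T'\in L^2(B)\otimes\mathcal V^{\otimes2n}$ do not depend on $m$. For $m\ge4n$, the product $(Y_m,Y'_m)$ therefore contains the factor $\big(T,(ab)^{2n}(1+a)\big)$.

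Let $\lambda e_{2n}$ be the projection of $Y_{2n}$ onto $e_{2n}$, and shift $\alpha$ by $\lambda/f$. This subtracts $\lambda\sum_me_m$ from both $Y$ and $Y'$, and it makes that factor vanish. Only $m<4n$ then contributes to $(Y,Y')$, and

$$\sum_{m<4n}\|\lambda e_m\|_2^2\le4n\,r^{-2n}\cdot6nL^2\le48n^2L^2 .$$

Hence $g_O\le(\sqrt{6n}+\sqrt{48}\,n)^2L^2\le90n^2L^2$.

In Eq. (5), use this bound for energies within $W/2$ of the band. At larger distance $d$, use $g_O\le\|\delta O\|_2^2/d^2$ and $\|\delta O\|_2\le L\max(\sigma_A,\sigma_B)\le LW/2$. The two regions together give at most $(90n^2+\frac12)L^2W/\pi$, which completes the proof of Eq. (23).

## VI. Comparison with solvable ensembles

The table evaluates $D$ for the three ensembles considered in Ref. [1], with equal amplitudes in the binary case. The Gaussian correlator is taken from that paper. For the centered Marchenko–Pastur (MP) law, $\nu$ is a translated semicircle, so by Sec. III B its correlator is that of two unit-variance GUE matrices.

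| $A$ and $B$ | $c(t)$ | $W$ | $16D/W$ |
|---|---|---|---|
| GUE, variances $\lambda$ and $1-\lambda$ | $\lambda(1-\lambda)\,[J_1(2t)/t]^2$ | $4$ | $32\lambda(1-\lambda)/3\pi$ |
| MP, unit variance | $[J_1(2\sqrt2\,t)/2t]^2$ | $4\sqrt2$ | $8/3\pi$ |
| Binary, $\pm1$ | $J_1(4t)/4t$ | $4$ | $1$ |

Two equal Gaussian matrices already reach $8/3\pi\approx85\%$ of the largest possible value. The sum rule shows where the rest comes from. Both they and the binary pair saturate Eq. (21), but the binary pair puts all of $\gamma$ at the band center, where the weight in that integral is smallest.

## VII. Discussion

The tail of $c(t)$ depends sensitively on the two spectra, but its integral is limited by the bandwidth alone. This comes from the exact cancellation of the ladder denominator $1-pq$ in Eq. (13), which needs no regularity of the density of states.

Two questions remain open at infinite $N$. We have not shown that the factor $\sqrt2$ in Eq. (16) is necessary, since the binary pair reaches only $S(0)=W/8$. We have also proved the pointwise bound (17) only for identical spectra. For unequal spectra we know that $c(t)$ tends to zero and is square integrable, but not that it is $O(1/t)$.

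All of our statements take $N\to\infty$ before $\epsilon\to0$. At finite $N$ the spectrum is discrete, and it would be interesting to know whether Eq. (3) persists, up to small corrections, whenever $\epsilon$ is large compared with the level spacing.

## Appendix: The case of equality

Set $W=4$. The difference between the two ends of Eq. (13) is nonnegative and continuous off the band. Equality in Eq. (3) at some $\epsilon>0$ forces it to vanish on the line $\operatorname{Im}z=\epsilon/2$. If instead $D=W/16$, Fatou's lemma forces it to vanish on the real axis outside the band.

In either case, letting $E\to\infty$ in Eq. (13) gives

$$\frac12=c(0)\le\frac{\sigma_A^2\sigma_B^2}{\sigma_A^2+\sigma_B^2}\le\frac{\sigma_A\sigma_B}2\le\frac12 .$$

So $\sigma_A=\sigma_B=1$. The function $r/[\zeta(z)\zeta(w)]^2$ then equals one at the center of the bidisc. By Eq. (12) and the maximum principle, it equals one everywhere.

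By Eq. (8), the functions $[\zeta^2(\omega_A-x)(\omega_B-y)]^{-1}$, labeled by $z$, have all their mutual inner products in $L^2(\nu_A\otimes\nu_B)$ equal to one. They therefore coincide with each other and with their limit $1$ at $z=\infty$. This forces $\nu_A=\delta_x$ and $\nu_B=\delta_y$ for some real $x,y$, with $(\omega_A-x)(\omega_B-y)=\zeta^{-2}$.

The relation $z=\omega_A+\Sigma_B$ becomes $z-x=(\omega_A-x)(1+\zeta^2)$, and similarly for $y$. Multiplying the two gives $(z-x)(z-y)=(z-E_0)^2$. Hence $x=y=E_0$ and $F=E_0+1/\zeta-\zeta$.

The two zeros of this expression are real and have product $-1$. Since $F=1/f$ cannot vanish for $|\zeta|<1$, we must have $E_0=0$. Thus $F_A=F_B=\omega-1/\omega$, which is the binary pair of Sec. II E.

## References

1. M. Bellitti, S. Morampudi and C. R. Laumann, *Hamiltonian dynamics of a sum of interacting random matrices*, arXiv:1908.02263.
2. Z. Bao, L. Erdős and K. Schnelli, *Equipartition principle for Wigner matrices*, Forum Math. Sigma **9** (2021).
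3. G. Cipolloni, L. Erdős and D. Schröder, *Thermalisation for Wigner matrices*, arXiv:2102.09975.
4. G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Gaussian fluctuations in the equipartition principle for Wigner matrices*, arXiv:2301.05181.
5. L. Erdős, J. Henheik and V. Riabov, *Anomalous rate of eigenstate thermalisation at singularities of the density of states*, arXiv:2607.03546.
6. L. Erdős, J. Henheik, J. Reker and V. Riabov, *Prethermalization for deformed Wigner matrices*, arXiv:2310.06677.
7. L. P. García-Pintos, N. Linden, A. S. L. Malabarba, A. J. Short and A. Winter, *Equilibration time scales of physically relevant observables*, arXiv:1509.05732.
8. Á. M. Alhambra, J. Riddell and L. P. García-Pintos, *Time evolution of correlation functions in quantum many-body systems*, arXiv:1906.11280.
9. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006).
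10. D. Voiculescu, Commun. Math. Phys. **155**, 71 (1993); P. Biane, Math. Z. **227**, 143 (1998); S. T. Belinschi and H. Bercovici, J. Anal. Math. **101**, 357 (2007).
11. H. Maassen, J. Funct. Anal. **106**, 409 (1992).
12. U. Haagerup, Fields Inst. Commun. **12**, 127 (1997); F. Lehner, J. Funct. Anal. **183**, 451 (2001).
13. P. Mazur, Physica **43**, 533 (1969); M. Suzuki, Physica **51**, 277 (1971).
14. P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
15. B. Brown Flinn, Indiana Univ. Math. J. **32**, 831 (1983).
16. M. J. Lighthill, *Introduction to Fourier Analysis and Generalised Functions* (Cambridge, 1958), Ch. 4.
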